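# Mixed weight-decay/Tikhonov learning with free centers: the number of distinct computational units

Claude

*Autonomous unpublished manuscript*

**Abstract** Learning with the sum of a weight-decay term and a Tikhonov stabilizer is studied for Gaussian networks on the real line, when the centers are optimized together with the weights. For a sample of size $m\ge2$ and a large number $n$ of units, the worst-case number of distinct centers of an optimal network is shown to be of exact order $m\log^2n$. For two inputs at distance $2\delta$ with opposite outputs, every optimal network has order $\min\{\log^2n,\delta^{-4}\}$ distinct centers. So the units merge into very few groups, but no representer theorem bounds the number of groups in terms of the sample size.

**Keywords** Learning from data · Weight decay · Tikhonov's regularization · Representer theorem · Total positivity

## 1 Introduction

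Supervised learning seeks a function that agrees with a sample $\mathbf z=\{(x_i,y_i):i=1,\dots,m\}$ and behaves well at new inputs. A standard model minimizes the empirical error $\mathcal E_{\mathbf z}(f)\triangleq\frac1m\sum_i(f(x_i)-y_i)^2$ plus a penalty. For networks $f=\sum_{j=1}^nc_jK_{u_j}$ built from a kernel $K$, with $K_u\triangleq K(u,\cdot)$, the penalty also determines how many units the solution uses.

*Tikhonov's regularization* penalizes the squared norm $\|f\|_K^2$ of the reproducing kernel Hilbert space $\mathcal H_K$. By the Representer Theorem, $m$ units centered at the inputs then suffice (Kimeldorf and Wahba 1970; Schölkopf et al. 2001). With the penalty $\|\mathbf c\|_1$, again $m$ units suffice, although their centers must be optimized (Fisher and Jerome 1975; Bach 2017). *Weight decay* penalizes $\|\mathbf c\|_2^2$. Following Burger and Neubauer (2003), Gnecco and Sanguineti (2009) considered the *mixed functional*

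$$\Phi_\gamma(\mathbf c,\mathbf u)\triangleq\mathcal E_{\mathbf z}(f)+\frac\gamma2\left(\|f\|_K^2+\|\mathbf c\|_2^2\right),\qquad f=\sum_{j=1}^nc_jK_{u_j},\quad\gamma>0.\tag{1}$$

They minimized it with the centers fixed at the inputs, and estimated the accuracy of solutions with fewer units. For weight decay alone, they asked whether a representer theorem survives when the centers are free. For networks trained with a penalty on the parameters only, a width-independent bound on the number of distinct neurons, under a non-degeneracy assumption, appears in arXiv:2612.09583.

Here we ask *how many distinct centers a minimizer of (1) has when the centers are free*. The Tikhonov term favors centers at the inputs. The weight-decay term favors repetition, since sharing a weight among $k$ copies of a unit divides its cost by $k$. One might therefore expect $m$ groups of copies. For the Gaussian kernel on the line, the answer is different.

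* For $m\ge2$ and large $n$, the largest possible number of distinct centers is of order $m\log^2n$ (Theorems 1 and 3).
* For the sample $\{(-\delta,-1),(\delta,1)\}$, every minimizer has order $\min\{\log^2n,\delta^{-4}\}$ distinct centers, uniformly in $n\ge2$ and $0<\delta\le1/2$ (Theorem 2).

The closest results we know of concern other problems. In spike deconvolution, Duval and Peyré (2015) showed that additional spikes are governed by the saturation set of a minimal-norm certificate. Jensen's formula was used to bound the supports of optimal Gaussian mixtures by Dytso et al. (2020) and Polyanskiy and Wu (2020). Our upper bound combines that method with the exponential weights of Combes and Thomas (1973).

The capacity-achieving input of the Gaussian channel on $[-A,A]$ has order $A^{4/3}$ atoms. This was predicted by Abbott and Machta (2019); see Firdaus et al. (2026) for the lower bound and Li (2026) for exact asymptotics. The same exponent appears here, since our centers lie within distance $O(\log^{3/2}n)$ of the inputs. Those results concern a convex problem for positive measures on a prescribed interval. Our problem is nonconvex, its weights are signed, and the spreading of the centers is what has to be proved. Our lower bound rests on a reverse Cauchy–Schwarz inequality for Gaussian determinants.

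Section 2 collects inequalities for the Gaussian kernel, and Sect. 3 derives optimality conditions. Upper and lower bounds are proved in Sects. 4 and 5 and are matched in Sect. 6. Section 7 discusses what remains open.

## 2 Preliminaries

Throughout, $K(u,v)\triangleq e^{-(u-v)^2/2}$ on $\mathbb R$, the inputs are distinct, and the outputs are not all zero. The letter $C$ denotes positive absolute constants, which may change from line to line. Dependence on parameters is written $C(\gamma)$, $C(m)$, and so on. We let $\|g\|_{C^k}\triangleq\max_{0\le i\le k}\|g^{(i)}\|_\infty$.

For every real $a$, the functions $K_a(x)(x-a)^k/\sqrt{k!}$, $k\ge0$, form an orthonormal basis of $\mathcal H_K$ (Steinwart et al. 2006). Expansion in this basis gives the following facts. Every $g\in\mathcal H_K$ is entire, and

$$\|g\|_\infty\le\|g\|_K,\qquad\|g'\|_\infty\le\|g\|_K,\qquad|g(x+it)|\le e^{t^2}\|g\|_K.\tag{2}$$

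If $a,b$ are real and $g(b)=0$, then

$$\Big\|\frac{g(x)}{x-b}\Big\|_K\le\|g\|_K,\qquad\Big\|g(x)\frac{x-a}{x-b}\Big\|_K\le(1+|a-b|)\|g\|_K.\tag{3}$$

Finally,

$$\|K_0(x)\sin\omega x\|_K=\sqrt{\sinh\omega^2}\le e^{\omega^2/2},\qquad e^{-3x^2/4}\in\mathcal H_K.\tag{4}$$

For $g\ne0$, let $M(g)\triangleq\|g\|_K/\|g\|_\infty\ge1$. The estimates in the first proposition are of a familiar type; compare Erdélyi (2006).

**Proposition 1** *Let $g\in\mathcal H_K$ be nonzero.*

(i) *For every $k\ge0$, $\|g^{(k)}\|_\infty\le e^2k!\,(\log eM(g))^{k/2}\|g\|_\infty$.*

(ii) *Let $0<\varepsilon\le1$. If the oscillation of $g$ on a compact interval of length $L\ge1$ is at least $\varepsilon\|g\|_K$, then $g'$ has at most $C(L^2+\log(1/\varepsilon))$ zeros in that interval.*

(iii) *If $g$ is a combination of at most $N$ Gaussians, all centered at distance at least $r>0$ from $x$, then $|g(x)|\le2Ne^{-r^2/(2N)}\|g\|_\infty$.*

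(iv) *If $g$ is a combination of $N$ Gaussians, then $M(g)\le C(N)$.*

*Proof* (i) Let $R=\sqrt{\log eM(g)}\ge1$. By (2), $|g(x\pm iR)|\le e^{2R^2}\|g\|_\infty$. The three-lines theorem gives $|g(x+it)|\le e^{2R|t|}\|g\|_\infty$ for $|t|\le R$. Apply Cauchy's estimate on circles of radius $1/R$.

(ii) At some point $\xi$ of the interval, $|g'(\xi)|\ge\varepsilon\|g\|_K/L$. On the disc of radius $2L$ about $\xi$, (2) and Cauchy's estimate give $|g'|\le e^{(2L+1)^2}\|g\|_K$. By Jensen's formula, $g'$ has at most $\log_2(Le^{(2L+1)^2}/\varepsilon)$ zeros within distance $L$ of $\xi$.

(iii) We may take $x=0$ and $N$ centers $z_1,\dots,z_N$. The function $F(t)=e^{t^2/2}g(t)$ is a combination of the $e^{z_it}$. Let $\theta=r/N$ and let $\mathcal T_aF=F(\cdot+a)$. The operator $\prod_i(1-e^{-\theta|z_i|}\mathcal T_{\theta\,\mathrm{sgn}\,z_i})$ annihilates $F$. Expanding it and evaluating at $0$ gives

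$$\frac{|g(0)|}{\|g\|_\infty}\le\sum_{k=1}^N\binom Nke^{-k\theta r+k^2\theta^2/2}\le\big(1+e^{-r^2/(2N)}\big)^N-1.$$

This implies the claim if $Ne^{-r^2/(2N)}\le1$. Otherwise the claim is trivial.

(iv) Let $z_1,\dots,z_N$ be the distinct centers, and set

$$\psi_i(x)=K_{z_i}(x)\prod_{l<i}\frac{x-z_l}{\max\{1,|z_i-z_l|\}}.$$

Each factor has the form $\alpha(x-z_i)+\beta$ with $|\alpha|,|\beta|\le1$. So $\|\psi_i\|_K$ and $\|\psi_i\|_{C^N}$ are at most $C(N)$. Define $g_1=g$ and $g_{i+1}=g_i-\beta_i\psi_i$, where $\beta_i=g_i(z_i)/\psi_i(z_i)$. Then $g_i$ vanishes at $z_1,\dots,z_{i-1}$.

Up to sign, $\beta_i$ is the divided difference of $g_i$ at $z_i$ and those $z_l$, $l<i$, with $|z_l-z_i|\le1$. Thus $|\beta_i|\le\|g_i\|_{C^N}$, and by induction $|\beta_i|\le C(N)\|g\|_{C^N}$. As $g_{N+1}$ vanishes at all centers, it is orthogonal to $g$. Hence $\|g\|_K\le\|\sum_i\beta_i\psi_i\|_K\le C(N)\|g\|_{C^N}$. By (i), $M(g)\le C(N)(\log eM(g))^{N/2}$, which bounds $M(g)$. □

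We identify a finite subset of $\mathbb R$ with the vector of its elements in increasing order. For sets of equal size, let $D(A,B)\triangleq\det(K(a_i,b_j))$ and $D(A)\triangleq D(A,A)$. We use two classical facts (Karlin 1968). First, $D(A,B)>0$. Second, a nonzero combination of $N$ Gaussians has at most $N-1$ real zeros, counted with multiplicity.

The Cauchy–Schwarz inequality for exterior products gives $D(A,B)\le\sqrt{D(A)D(B)}$. We shall need a converse whose constant does not depend on the number of points.

**Proposition 2** *For finite sets $A,B\subset\mathbb R$ of equal size,*

$$D(A,B)\ge e^{-\|A-B\|_2^2/2}\sqrt{D(A)D(B)}.\tag{5}$$

*Proof* On the convex set of pairs of increasing vectors, let $H_{ij}=\partial_{a_i}\partial_{b_j}\log D(A,B)$. Equivalently, $H_{ij}=\partial_{a_i}\partial_{b_j}\log\det(e^{a_kb_l})$. Adding $t$ to every $b_l$ multiplies the last determinant by $e^{t\sum_ka_k}$. So the rows of $H$ sum to one, and by symmetry so do its columns.

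Obtain $A'$ from $A$ by slightly increasing $a_i$, and $B'$ from $B$ by slightly increasing $b_j$. The Desnanot–Jacobi identity gives

$$D(A',B')D(A,B)-D(A',B)D(A,B')=D(A\cup A',B\cup B')\,D(A\cap A',B\cap B')>0.$$

Hence $H_{ij}\ge0$. So $H$ is doubly stochastic, and its spectral norm is at most one. With $A_t=A+t(B-A)$,

$$\log\frac{D(A)D(B)}{D(A,B)^2}=\int_0^1\!\!\int_0^1(B-A)^\top H(A_t,A_{t'})(B-A)\,dt\,dt'\le\|A-B\|_2^2.\qquad\square$$

## 3 Solutions to the mixed learning problem with free centers

An *optimal network of width $n$* is a minimum point of (1) over $(\mathbf c,\mathbf u)\in\mathbb R^n\times\mathbb R^n$. Centers may coincide, and $s$ denotes the number of distinct ones. Let

$$\lambda\triangleq\gamma m/2,\qquad B_\gamma\triangleq1+2/\gamma,\qquad\kappa\triangleq1/(1+2B_\gamma).$$

Then $\frac2\gamma\Phi_\gamma=F(f)+\|\mathbf c\|_2^2$, where $F(f)\triangleq\lambda^{-1}\sum_i(f(x_i)-y_i)^2+\|f\|_K^2$. The *residual* of the network is

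$$\eta\triangleq p-f,\qquad p\triangleq\lambda^{-1}\sum_{i=1}^m(y_i-f(x_i))K_{x_i},\tag{6}$$

and we write $\tau\triangleq\|\eta\|_\infty$. For $g\in\mathcal H_K$,

$$F(f+g)=F(f)-2\langle\eta,g\rangle_K+Q(g),\qquad\|g\|_K^2\le Q(g)\le B_\gamma\|g\|_K^2,\tag{7}$$

where $Q(g)=\lambda^{-1}\sum_ig(x_i)^2+\|g\|_K^2$. The next result shows that all the weights of an optimal network are comparable.

**Proposition 3** *Optimal networks exist for every $n$, and every minimizing sequence has a subsequence converging to one. Every optimal network satisfies*

$$c_j=\eta(u_j),\qquad\eta'(u_j)=0,\qquad|c_j|\ge\kappa\tau>0\qquad(j=1,\dots,n).\tag{8}$$

*Proof* At an optimal network, differentiation gives $c_j=\eta(u_j)$ and $c_j\eta'(u_j)=0$. If $\eta=0$, then $f=0$ and $p=0$, so all the outputs vanish. Hence $\tau>0$.

Replace $(c_j,u_j)$ by $(t,x)$, and let $g=tK_x-c_jK_{u_j}$. By (7) and optimality,

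$$0\le-2t\eta(x)+c_j^2+t^2+Q(g)\le-2t\eta(x)+\kappa^{-1}(t^2+c_j^2).$$

The choice $t=\kappa\eta(x)$ gives $|c_j|\ge\kappa|\eta(x)|$. This proves (8).

Along a minimizing sequence the weights are bounded. Pass to a subsequence on which they converge and each center converges in $[-\infty,\infty]$. In the limit, give each escaping unit weight zero and an arbitrary center. Since $K_u\to0$ weakly as $|u|\to\infty$ and $F$ is weakly lower semicontinuous, the resulting network is optimal. By (8) it has no zero weight, so no center escaped. □

Units with the same center have the same nonzero weight. So $s$ is exactly the number of Gaussians needed to write $f$.

## 4 Upper bounds on the number of distinct centers

Let $\Delta(x)\triangleq\min_i|x-x_i|$. We first confine the centers and then count the critical points of the residual. The statement allows some units near the inputs to be set aside, which will be useful in Sect. 6.

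**Proposition 4** *There is $\Lambda_0(\gamma)$ with the following property. Consider a network satisfying (8) and a set $J\subseteq\{1,\dots,n\}$ such that $\Delta(u_j)\le3$ for $j\notin J$. Let $N=m+|\{u_j:j\notin J\}|$. If $\Lambda\ge\Lambda_0(\gamma)$ and each of $M(\eta)$, $|J|$, $N$ is at most $e^\Lambda$, then*

$$\max_j\Delta(u_j)\le6\sqrt{N\Lambda}+3\Lambda^{3/2},\qquad s\le C(m\Lambda^2+m^3N\Lambda).$$

*Proof* Rescale the outputs and weights so that $\tau=1$. Let $\rho=6\sqrt{N\Lambda}$ and $g=\eta+\sum_{j\in J}c_jK_{u_j}$. Then $\|g\|_\infty\le2e^\Lambda$, and $g$ is a combination of at most $N$ Gaussians centered in $\{\Delta\le3\}$. By Proposition 1 (iii) with $r=\rho/2$,

$$|g(x)|\le4e^{2\Lambda-9\Lambda/2}\le e^{-2\Lambda}\qquad\text{if }\Delta(x)\ge\rho.\tag{9}$$

*Localization.* Let $G=(K(u_j,u_l))_{j,l\in J}$. By (8), $(I+G)(c_j)_{j\in J}=(g(u_j))_{j\in J}$. For $\theta=\pm\Lambda^{-1/2}$, let $G_\theta$ have entries $e^{\theta(u_j-u_l)}G_{jl}$. If $\xi$ is a standard normal variable, then $e^{-t^2/2}\cosh\theta t=e^{\theta^2/2}\,\mathbb E[\cos\theta\xi\cos t\xi]$. So, for real $\mathbf w$,

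$$\mathbf w^\top G_\theta\mathbf w=e^{\theta^2/2}\,\mathbb E\Big[\cos(\theta\xi)\Big|\sum_jw_je^{i\xi u_j}\Big|^2\Big]\ge-e^{\theta^2/2}|J|\,\mathbb P\Big(|\xi|>\frac\pi2\sqrt\Lambda\Big)\|\mathbf w\|_2^2.$$

The probability is at most $2e^{-\pi^2\Lambda/8}$, and $\pi^2/8>1$. For large $\Lambda$ the right-hand side is thus at least $-\|\mathbf w\|_2^2/2$, so $\|(I+G_\theta)^{-1}\|\le2$. Using both signs of $\theta$, we get $|(I+G)^{-1}_{jl}|\le2e^{-|u_j-u_l|/\sqrt\Lambda}$. With (9), this gives

$$\kappa\le|c_j|\le2e^{-\Lambda}+4e^{2\Lambda}e^{-(\Delta(u_j)-\rho)/\sqrt\Lambda}\qquad(j\in J).$$

The first assertion follows for large $\Lambda_0(\gamma)$.

*Counting.* Let $R=2\sqrt\Lambda$, $\Delta(x)\ge\rho$, and $\epsilon=\pm1$. We claim that $\epsilon\eta\le\kappa/2$ somewhere in $[x-R,x+R]$. Otherwise $\epsilon c_j>0$ for all the centers in that interval, and then

$$\epsilon\eta(x)\le|g(x)|+|J|e^{-R^2/2}\le2e^{-\Lambda}<\kappa/2,$$

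a contradiction. Consequently, $\eta$ oscillates by at least $\kappa/2$ on every compact interval that contains both a center and such an interval $[x-R,x+R]$. If its length is $L$, then by (8) and Proposition 1 (ii) it contains at most $C(L^2+\Lambda)$ distinct centers.

The set $\{\rho\le\Delta\le\rho+3\Lambda^{3/2}\}$ is covered by $Cm\Lambda$ intervals of length $R$. If one of them contains a center with $\Delta\ge\rho$, enlarge it by $R$ on both sides. It then contains at most $C\Lambda$ distinct centers.

Every other center is within $\rho$ of some $x_i$. As $\{\Delta<\rho\}$ has measure at most $2m\rho$, some $x$ within $2m\rho$ of $x_i$ has $\Delta(x)\ge\rho$. So $[x_i-3m\rho,x_i+3m\rho]$ contains at most $Cm^2N\Lambda$ distinct centers. Summing the two contributions completes the proof. □

**Theorem 1** *For every $m$ and $\gamma>0$ there is $n_0(m,\gamma)$ such that, for $n\ge n_0(m,\gamma)$ and every sample of size $m$, every optimal network of width $n$ satisfies*

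$$s\le Cm\log^2n,\qquad\max_j\Delta(u_j)\le C\log^{3/2}n.$$

*Proof* By (8), $\|f\|_K\le n\tau$, so $\|p\|_\infty\le(n+1)\tau$. By Proposition 1 (iv), $\|\eta\|_K\le C(m)(n+1)\tau+n\tau\le n^2\tau$ for large $n$. Apply Proposition 4 with $J=\{1,\dots,n\}$, $N=m$, and $\Lambda=2\log n$. □

Gnecco and Sanguineti (2009) define the weight-decay term through the unique expansion of $f$ with *distinct* centers. Theorem 1 has the following consequence for that formulation.

**Corollary 1** *For $n$ sufficiently large in terms of $m$ and $\gamma$, the mixed functional has no minimum over networks with at most $n$ units and pairwise distinct centers. Every minimizing sequence has a subsequence converging in $\mathcal H_K$ to a combination of at most $Cm\log^2n$ Gaussians.*

*Proof* Pad such networks with zero weights, so that they have exactly $n$ distinct centers. They are then dense in $\mathbb R^n\times\mathbb R^n$, so their infimum is the minimum of (1). Apply Proposition 3 and Theorem 1, with $n>Cm\log^2n$. □

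## 5 Lower bounds on the number of distinct centers

For an arbitrary combination $g$ of $s$ Gaussians, $M(g)$ can be exponential in $s$, as finite differences approximating $K_0^{(s-1)}$ show. For residuals, the exponent drops from $s$ to $\sqrt s$. This is the main step of the paper.

**Proposition 5** *Let $x_1,x_2\in[-1,1]$ be distinct, $0<\kappa\le1$, and*

$$\eta=r_1K_{x_1}+r_2K_{x_2}-\sum_{j=1}^nc_jK_{u_j}\ne0.$$

*Suppose that $c_j=\eta(u_j)$ and $|c_j|\ge\kappa\|\eta\|_\infty$ for all $j$. If there are $s\ge1$ distinct points among the $u_j$, then*

$$M(\eta)\le e^{C(\kappa)\sqrt s}.\tag{10}$$

*Proof* In this proof, constants may depend on $\kappa$. Normalize $\|\eta\|_\infty=1$, and write $\eta=\int K_x\,d\nu(x)$ with $\nu$ finitely supported. Then $\eta(x)\nu(\{x\})\le0$ for $x\notin\{x_1,x_2\}$. We shall construct a unit vector of $\mathcal H_K$ that has the sign pattern of $\nu$ and is not too small near $x_i$, and use it to control $\nu$ there.

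*Step 1: sign patterns.* Let $S$ be the set of the $u_j$, with signs $\epsilon(u)=\mathrm{sgn}\,\eta(u)$. Choose $t_0\in S\cap[-2,2]$. If there is no such point, adjoin to $S$ an *auxiliary* point $t_0=0$ with sign $+1$.

Split $S$ into maximal runs of consecutive points of equal sign. Let $T$ consist of $t_0$, the largest point of each run to the left of the run of $t_0$, and the smallest point of each run to its right. The signs alternate along $T$. If $\epsilon_*$ is the sign of the last run, then $P_0(x)=\epsilon_*\prod_{t\in T\setminus\{t_0\}}(x-t)$ satisfies $\epsilon(u)P_0(u)\ge0$ on $S$. So $P_0(x)\nu(\{x\})\le0$, except possibly at $x_1$ and $x_2$.

For each $i$, add two zeros in a small punctured neighborhood of $x_i$ that contains no point of $S\cup\{x_1,x_2\}$. Put them on opposite sides of $x_i$ if $P_0(x_i)\nu(\{x_i\})>0$, and on the same side otherwise. Let $Y\subset[-2,2]$ be the set of these four points, and let $A=(T\setminus\{t_0\})\cup Y$. Then $P(x)=\epsilon_*\prod_{a\in A}(x-a)$ satisfies

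$$P(x)\nu(\{x\})\le0\qquad\text{for all }x.\tag{11}$$

Let $\ell=s^{-1/4}$. Let $t_1$ be the smallest point of $T\cap[t_0,\infty)$ such that $(t_1,t_1+\ell)$ contains no point of $T$. Between $t_0$ and $t_1$, the set $T$ has at most $s$ gaps, each shorter than $\ell$. Set

$$E=\{t_1+i\ell/5:i=1,\dots,4\},\qquad V=T\cup E.$$

Then $|V|=|A|+1$. We claim that

$$\|A-(V\setminus\{v\})\|_2\le|v|+16s^{1/4}\qquad(v\in V).\tag{12}$$

To see this, recall that sorting does not increase Euclidean distances, and transform $A$ in stages. Replacing $Y$ by four copies of $t_0$ costs at most $8$. Moving one copy from $t_0$ to $t_1$ changes the coordinates of the sorted vector by the intervening gaps, so it costs at most $\sqrt{s\ell^2}=s^{1/4}$. Replacing the four copies of $t_1$ by $E$ costs at most $2$, and produces $V\setminus\{t_0\}$. Finally, if $v\ne t_0$, replacing $v$ by $t_0$ costs at most $|v|+2$. This proves (12).

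*Step 2: interpolation on $V$ is stable.* Define $h(x)$ as $\epsilon_*$ times the determinant of $(K(a,v))$, with columns indexed by $V$ and rows indexed by $A$ followed by $x$. Then

$$h=\sum_{v\in V}w_vK_v,\qquad|w_v|=D(A,V\setminus\{v\}).$$

By positivity of the determinants, $h$ has the sign of $P$, and the $w_v$ alternate in sign, ending with $\epsilon_*$. As $E$ consists of four consecutive points of $V$, we have $\mathrm{sgn}\,w_t=\epsilon(t)$ on $T$. By (11),

$$\sum_{v\in V}w_v\eta(v)=\langle h,\eta\rangle_K=\int h\,d\nu\le0.$$

Let $E'$ be $E$, together with $t_0$ if that point is auxiliary. Let $v^*$ maximize $|w_v|$ over $E'$. Since $w_v\eta(v)\ge\kappa|w_v|$ outside $E'$, we obtain $\|\mathbf w\|_1\le10|w_{v^*}|/\kappa$.

Every other point of $V$ is at distance at least $\ell/5$ from $v^*$. Let $\Omega=100/(\kappa\ell)$ and

$$\phi(x)=K_{v^*}(x)\frac{\sin\Omega(x-v^*)}{\Omega(x-v^*)}.$$

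(A similar test function is used by Firdaus et al. 2026.) Then $\phi(v^*)=1$, and $|\phi|\le\kappa/20$ on the rest of $V$. So $|\langle h,\phi\rangle_K|\ge|w_{v^*}|/2$. By (3) and (4), $\|\phi\|_K\le e^{\Omega^2/2}$. Therefore

$$\|\mathbf w\|_1\le e^{C\sqrt s}\|h\|_K.\tag{13}$$

For $g\in\mathcal H_K$, the number $\pm\langle h,g\rangle_K$ is the inner product of $\big(\bigwedge_{a\in A}K_a\big)\wedge g$ with $\bigwedge_{v\in V}K_v$. Hence $\|h\|_K\le\sqrt{D(A)D(V)}$.

Let $L_v\in\mathrm{span}\{K_t:t\in V\}$ equal one at $v$ and zero on the rest of $V$. Its squared norm is a diagonal entry of the inverse Gram matrix, so $\|L_v\|_K^2=D(V\setminus\{v\})/D(V)$. By (5) and (12),

$$|w_v|\ge e^{-(|v|+16s^{1/4})^2/2}\sqrt{D(A)D(V\setminus\{v\})}\ge e^{-3v^2/4-C\sqrt s}\,\|h\|_K\|L_v\|_K.$$

Summing over $v$ and using (13), we get

$$\sum_{v\in V}e^{-3v^2/4}\|L_v\|_K\le e^{C\sqrt s}.\tag{14}$$

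*Step 3: a function with the signs of $\nu$.* Write $e^{-3x^2/4}=g_0(x)+\sum_ve^{-3v^2/4}L_v(x)$. The function $g_0$ vanishes on $V$. By (4) and (14), the norms of the terms on the right sum to at most $e^{C\sqrt s}$.

Fix $z\in[-2,2]\setminus(A\cup V)$. Since $e^{-3z^2/4}\ge e^{-3}$, one of these terms, say $g$, satisfies $|g(z)|\ge e^{-C\sqrt s}\|g\|_K>0$. It vanishes on $V\setminus\{v\}$ for some $v\in V$.

We now move at most five of its zeros so that it vanishes on $A$. If $v\in E\cup\{t_0\}$, move the other four points of $E\cup\{t_0\}$ to $Y$. Otherwise, move $E$ to $Y$ and $t_0$ to $v$. A zero $b$ is moved to $a$ through multiplication by $(x-a)/(x-b)$, and in each case $|b|\le s+3$. By (3), a move multiplies the ratio $|g(z)|/\|g\|_K$ by at least

$$\frac{|z-a|}{|z-b|(1+|a-b|)}\ge\frac{\min\{1,|z-a|\}}{(s+7)^2}.$$

Let $a_1,\dots,a_k\in A$, $k\le5$, be the new zeros within distance one of $z$, and let $q(x)=\prod_{i\le k}(x-a_i)$.

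Let $\psi$ be the normalized component of $K_z$ orthogonal to $\mathrm{span}\{K_a:a\in A\}$. It maximizes the value at $z$ among the unit vectors vanishing on $A$. Hence

$$|\psi(z)|\ge\sigma|q(z)|,\qquad\sigma\triangleq e^{-C\sqrt s},\tag{15}$$

with $C$ independent of $z$. Since $\psi$ is a combination of $|A|+1$ Gaussians, its real zeros are exactly the points of $A$, and they are simple. So it has the sign of $P$ or of $-P$, and (11) gives

$$\int|\psi|\,d|\nu|=|\langle\psi,\eta\rangle_K|\le\|\eta\|_K.\tag{16}$$

*Step 4: conclusion.* Let $\Psi=\psi/q$. By (3), $\|\Psi\|_K\le1$. By (2) and (15), $\|\Psi\|_{C^5}\le C$ and $|\Psi|\ge\sigma/2$ on $[z-\sigma/2,z+\sigma/2]$. Let $\varphi$ be smooth and supported in this interval. Then $\vartheta=\varphi/\Psi$, extended by zero, satisfies $\|\vartheta\|_{C^5}\le C\sigma^{-6}\|\varphi\|_{C^5}$. Newton's interpolation formula for $\vartheta$, multiplied by $\Psi$, reads

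$$\varphi(x)=\sum_{i=1}^k\vartheta[a_1,\dots,a_i]\,\frac{\psi(x)}{\prod_{l\ge i}(x-a_l)}+\vartheta[a_1,\dots,a_k,x]\,\psi(x).$$

The divided differences are bounded by $\|\vartheta\|_{C^5}$. By (3), each quotient has $K$-norm at most one, so its integral against $\nu$ is at most $\|\eta\|_K$ in absolute value. The last term is controlled by (16). Thus

$$\Big|\int\varphi\,d\nu\Big|\le C\sigma^{-6}\|\varphi\|_{C^5}\|\eta\|_K.\tag{17}$$

As $z$ can be taken within $\sigma/4$ of $x_i$, (17) holds for every smooth $\varphi$ supported within $\sigma/4$ of $x_i$.

Choose smooth functions $\chi_i$ with these supports, with $0\le\chi_i\le1$, $\chi_i(x_i)=1$, and $\|\chi_i\|_{C^5}\le C\sigma^{-5}$. The function $\chi=\chi_1+\chi_2(1-\chi_1)$ takes values in $[0,1]$ and equals one at $x_1$ and $x_2$. Since $\eta\,d\nu\le0$ elsewhere, two applications of (17) give

$$\|\eta\|_K^2=\int\eta\,d\nu\le\int\chi\eta\,d\nu\le C\sigma^{-16}\|\eta\|_{C^5}\|\eta\|_K.$$

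By Proposition 1 (i), $\|\eta\|_{C^5}\le C\sqrt{M(\eta)}$. So $M(\eta)\le C\sigma^{-32}$, which is (10). □

We next show that two nearby inputs with opposite outputs force $M(\eta)$ to be large.

**Proposition 6** *Let $0<\delta\le1/2$, $\lambda>0$, $0<\kappa\le1$, $n\ge2$, $f=\sum_{j=1}^nc_jK_{u_j}$, and*

$$\eta=\lambda^{-1}\big[(1-f(\delta))K_\delta+(-1-f(-\delta))K_{-\delta}\big]-f.\tag{18}$$

*If $c_j=\eta(u_j)$ and $|c_j|\ge\kappa\|\eta\|_\infty$ for all $j$, then $s\ge\min\{\log^2n,\delta^{-4}\}/C(\kappa)$.*

*Proof* Since $s\ge1$, we may assume $n\ge4/\kappa^2$. As in Proposition 3, $\tau=\|\eta\|_\infty>0$. Write $p=\eta+f=\alpha(K_\delta-K_{-\delta})+\beta(K_\delta+K_{-\delta})$. From (18),

$$2\beta(\lambda+1+e^{-2\delta^2})=\eta(\delta)+\eta(-\delta),$$

so $|\beta|\le\tau$. Moreover,

$$n\kappa^2\tau^2\le\|\mathbf c\|_2^2=\langle\eta,f\rangle_K\le\langle\eta,p\rangle_K\le2|\alpha|\delta\|\eta'\|_\infty+2\tau^2.$$

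By Proposition 1 (i), this yields

$$n\kappa^2\tau\le C|\alpha|\delta\sqrt{\log eM(\eta)}.\tag{19}$$

Let $\omega=\min\{1/\delta,\sqrt{\log n}\}$ and $g(x)=K_0(x)\sin\omega x$. Since $\omega\delta\le1$ and $\|g\|_\infty\le1$, (4) gives

$$|\alpha|\delta\omega\le2|\alpha|e^{-\delta^2/2}\sin\omega\delta=|\langle f+\eta,g\rangle_K|\le\big(n+M(\eta)\sqrt n\big)\tau.$$

If $M(\eta)\le\sqrt n$, then this inequality and (19) give $\omega^2\le C(\kappa)\log eM(\eta)$. If $M(\eta)>\sqrt n$, the same bound is immediate. By Proposition 5, $\omega^2\le C(\kappa)\sqrt s$. □

## 6 The exact order of the number of distinct centers

For two data points, the order can be determined for every width and every small separation.

**Theorem 2** *Let $\gamma>0$, $0<\delta\le1/2$, $n\ge2$, and $\mathbf z=\{(-\delta,-1),(\delta,1)\}$. Every optimal network of width $n$ satisfies*

$$\frac1{C(\gamma)}\min\{\log^2n,\delta^{-4}\}\le s\le C(\gamma)\min\{\log^2n,\delta^{-4}\}.$$

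*Proof* The lower bound follows from Propositions 3 and 6. Theorem 1 and $s\le n$ give $s\le C(\gamma)\log^2n$. It remains to prove $s\le C(\gamma)\delta^{-4}$. We use a dual certificate, as in spike deconvolution.

Choose $\omega\in(\pi/(4\delta),\pi/(2\delta))$ with $\omega\cot\omega\delta=\delta$, and let

$$\zeta(x)=\frac{K_0(x)\sin\omega x}{K_0(\delta)\sin\omega\delta}.$$

The denominator exceeds $1/2$. The first positive arch of $\zeta$ is log-concave with its maximum at $\delta$, and the later arches are lower. So $|\zeta|\le1$, $\zeta(\pm\delta)=\pm1$, and $|\zeta|\le1/2$ outside $[-3,3]$. By (4), $Z\triangleq(2+\|\zeta\|_K^2)^{1/2}\le e^{C/\delta^2}$.

The minimizer of $F$ over $\mathcal H_K$ is the Tikhonov solution $f_T=a(K_\delta-K_{-\delta})$, where $a=(\lambda+1-e^{-2\delta^2})^{-1}$. Its residual is zero. Let $b=2a/n$ and $g=f-f_T$. Representing $f_T$ by $\lfloor n/2\rfloor$ copies of each of its two units, and using (7) and optimality, we get

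$$\|g\|_K^2+\|\mathbf c\|_2^2\le\frac{4a^2}{n-1}\le(n+2)b^2.$$

Now $c_j^2\ge2bc_j\zeta(u_j)-b^2\zeta(u_j)^2$ and $\sum_jc_j\zeta(u_j)=nb+\langle\zeta,g\rangle_K$. Hence

$$\|g+b\zeta\|_K^2+b^2\sum_{j=1}^n\big(1-\zeta(u_j)^2\big)\le b^2Z^2.$$

So $\|g\|_K\le2bZ$, and the set $J=\{j:|u_j|>3\}$ has at most $2Z^2$ elements.

Let $C_1=C_1(\gamma)$ be large. If $n\le C_1Z^2$, the bound $s\le C(\gamma)\log^2n$ suffices. So let $n>C_1Z^2$. Then

$$n\tau\ge\sum_jc_j\zeta(u_j)\ge nb-2bZ^2\ge nb/2.$$

By (6), $\|\eta\|_K\le B_\gamma\|g\|_K$, and so $M(\eta)\le4B_\gamma Z$.

Weights of both signs occur among the centers in $[-3,3]$. Otherwise, since $f_T(0)=0$,

$$\kappa e^{-9/2}(n-2Z^2)\tau-2Z^2\tau\le|f(0)|=|g(0)|\le4Z\tau,$$

which is false for large $C_1$. Thus $\eta$ oscillates by at least $2\kappa\tau$ on $[-3,3]$. By Proposition 1 (ii), this interval contains at most $C(\gamma)\delta^{-2}$ distinct centers. Proposition 4 now applies with this $J$, with $N\le C(\gamma)\delta^{-2}$ and $\Lambda=C(\gamma)\delta^{-2}$. It gives $s\le C(\gamma)\delta^{-4}$. □

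Let $s_\gamma(m,n)$ be the largest number of distinct centers of an optimal network of width $n$, over all samples of size $m$. Widely separated pairs of inputs show that Theorem 1 is sharp in both $m$ and $n$.

**Theorem 3** *For every $m\ge2$, $\gamma>0$, and $n$ sufficiently large in terms of $m$ and $\gamma$,*

$$\frac{m\log^2n}{C(\gamma)}\le s_\gamma(m,n)\le Cm\log^2n.$$

*Proof* The upper bound is Theorem 1. For the lower bound, fix a large $n$ and let $\delta=(\log n)^{-1/2}$. Take the data $(lL\pm\delta,\pm1)$, $l=1,\dots,\lfloor m/2\rfloor$, and add $(0,0)$ if $m$ is odd. For each large $L$, choose an optimal network. Comparison with the zero network gives $n\kappa^2\tau^2\le\|\mathbf c\|_2^2\le2/\gamma$, so $\tau\le C(\gamma)/\sqrt n$.

Let $L\to\infty$ along a subsequence on which $\tau$ and the weights converge, and each $u_j-lL$ converges in $[-\infty,\infty]$. Let $J_l$ be the set of indices $j$ for which this limit is finite. These sets are disjoint.

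The translates $f(\cdot+lL)$ and $\eta(\cdot+lL)$ converge locally uniformly. Their limits are a network $f_l$ with $|J_l|$ units and a function $\eta_l$, related by (18). The weights of $f_l$ equal the values of $\eta_l$ at its centers. They are at least $\kappa\tau\ge\kappa\|\eta_l\|_\infty$ in absolute value, where $\tau$ now denotes the limit.

Evaluating (18) at $\pm\delta$ and subtracting gives

$$\delta^2\le1-e^{-2\delta^2}\le(\lambda+1)(|J_l|+1)\tau.$$

So $|J_l|\ge n^{1/3}$ when $n$ is large in terms of $m$ and $\gamma$. By Proposition 6, each $f_l$ has at least $\log^2n/C(\gamma)$ distinct centers. Centers with different limits, or belonging to different sets $J_l$, are distinct for large $L$. Summing over $l$ proves the bound. □

*Remark 1* Proposition 3 holds for the Gaussian kernel on $\mathbb R^d$, with $\nabla\eta(u_j)=0$. There, all the centers lie in the affine hull of the inputs. Indeed, let $t$ be a Euclidean coordinate that vanishes at the inputs. Since $(\partial_t+t)K_u=t(u)K_u$, applying $\partial_t+t$ to $\eta$ and evaluating at the centers gives $(I+G)(t(u_j)c_j)_j=0$, where $G$ is their Gram matrix. So $t(u_j)=0$ for all $j$.

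It follows that $s_\gamma(1,n)=1$, and that Theorem 2 and the lower bound of Theorem 3 hold in every dimension. Theorem 1 holds in every dimension for collinear inputs.

## 7 Conclusions

With free centers, mixed weight-decay/Tikhonov learning has no representer theorem whose number of terms depends only on the sample size and the regularization parameter. Two data points can already require arbitrarily many distinct Gaussians. What holds instead is the bound $Cm\log^2n$ for large width $n$, and its order cannot be improved. Theorem 1 and the lower bound of Theorem 2 use only (8), so they apply to every network that cannot be improved by changing a single unit.

These results describe exact solutions. Near-optimal networks can be sparser, since repeating the $m$ units of the Tikhonov solution comes within $O(1/n)$ of the minimum on a fixed sample. We have not determined the leading constants, and our lower constant depends on $\gamma$. We also have no upper bound for non-collinear inputs in $\mathbb R^d$, where Jensen's formula no longer counts the critical points of the residual.
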